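\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\diff}{\,\mathrm{d}}

\title{An elementary proof of the error estimate for the identification of the order in a fractional diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimate of Antil, Ot\'arola and Salgado for a fully discrete scheme that identifies the order $s$ of the spectral fractional Laplacian. The setting is theirs: a convex polytope, $s\in(a,b)$ with $0<a<b<1$, a forcing term in $\HH^{1-a}(\Omega)$, graded meshes on a suitably truncated cylinder, and discrete solutions near a nondegenerate minimizer. The estimate for the state, which the original argument imports, is proved as well. The only finite element result we quote is the classical $L^2$ estimate for the Poisson problem. The proof also removes the logarithmic factor from the bound.
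\end{abstract}

\noindent\textbf{Key words.} identification problems, fractional diffusion, finite elements, graded meshes, error estimates.

\smallskip
\noindent\textbf{AMS subject classifications.} 26A33, 49M25, 65N15, 65N30.

\section{Introduction}
\label{sec:intro}

The order of a fractional diffusion model is rarely known in advance and has to be fitted to observations. Sprekels and Valdinoci \cite{SV} cast this task as an optimization problem for an evolution equation. Antil, Ot\'arola and Salgado \cite{AOS} treated the stationary case, proposed a fully discrete scheme, and estimated the error in the computed order. Our purpose is to give a simpler proof of that estimate, which is their main result.

Let $\Omega\subset\R^n$, $n\ge1$, be an open, bounded, convex polytope, let $0<a<b<1$, and let $\fsf,\usf_d\in L^2(\Omega)$. Let $\varphi\in C^2(a,b)$ be nonnegative and convex, with limit $+\infty$ at both endpoints. The problem is to find a minimizer $\bar s\in(a,b)$ of
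\begin{equation}
\label{eq:problem}
 F(s)=\frac12\|\usf(s)-\usf_d\|_{L^2(\Omega)}^2+\varphi(s),
 \qquad\text{where } (-\Delta)^s\usf(s)=\fsf \text{ in }\Omega .
\end{equation}
The scheme of \cite{AOS} discretizes the equation $F'(s)=0$. It uses a centered difference with step $\sigma$ in the order, and the finite element method of \cite{NOS}, on a mesh with $N$ cells, for the state. For $\fsf\in\HH^{1-a}(\Omega)$, small $\sigma$ and large $N$, the bound of \cite[Theorem~4.9]{AOS} on its solution $s_{\sigma,\T}$ is
\begin{equation}
\label{eq:AOS}
 |\bar s-s_{\sigma,\T}|\lesssim
 \sigma^{-1}|\log N|^{2b}N^{-\frac{1+a}{n+1}}\|\fsf\|_{\HH^{1-a}(\Omega)}+\sigma^2 .
\end{equation}

Some hypotheses of that theorem come from its context. Through \cite[Corollary~3.6]{AOS} it assumes that $\varphi$ is strongly convex and the data are small, so that $F''(\bar s)>0$. It concerns a subfamily of discrete solutions that approaches $\bar s$, and the mesh parameters are those of \cite{NOS}, recorded in Assumption~\ref{ass:mesh} below. For these meshes, Theorem~\ref{thm:main} gives \eqref{eq:AOS}, without the logarithm, for the discrete solutions in a fixed neighborhood of any minimizer with $F''(\bar s)>0$. If $\varphi$ is strongly convex and the data are small, it applies to every discrete solution.

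The proof in \cite{AOS} places $s_{\sigma,\T}$ near $\bar s$ by two compactness arguments and then invokes the $L^2$ error estimate for the state from \cite{NOS3}. Most of the difficulty lies in that estimate. It rests on the theory of \cite{NOS}: the extension theorem in weighted Sobolev spaces, weighted second order regularity, the analysis of a truncated problem, and anisotropic quasi-interpolation with Muckenhoupt weights. We use none of these. We obtain the state estimate from an inequality for functions of one variable (Lemma~\ref{lem:scalar}) and a resolvent identity (Lemma~\ref{lem:powers}). The compactness arguments are unnecessary because small data make $F$ strongly convex on all of $(a,b)$.

Several ingredients are known. Banjai et al.\ \cite{BMNOSS} exploited the tensor structure of the method, both for diagonalization and for interpolation in the extended variable. Hofreither \cite{Hof} showed that the method applies a rational function to the discrete Laplacian, and used this to reduce its analysis to a scalar problem. Lemma~\ref{lem:diag} and the splitting in Proposition~\ref{prop:state} follow that idea; see also \cite{SS}, which treats a different space in the extended variable. Estimates like Lemma~\ref{lem:powers}, and their proof by resolvent integrals, are established; see \cite{MU}, \cite[Theorem~4.3]{BP} and, for a closely related argument, \cite[Lemma~12]{BRS}. The differentiation of the state in $s$ follows \cite{SV,AOS}, and the last step of Theorem~\ref{thm:main} is that of \cite{AOS}. Our contribution is the resulting short route to \eqref{eq:AOS}, and in particular the proof of Lemma~\ref{lem:scalar}. There a single comparison function, defined by its slopes, handles the singularity, the grading and the truncation together, uniformly in the eigenvalue and in $s$.

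Section~\ref{sec:notation} fixes notation. Section~\ref{sec:ident} contains the two facts we need about problem \eqref{eq:problem}. In section~\ref{sec:scheme} we describe the scheme and prove the error estimate.

\section{Notation and preliminaries}
\label{sec:notation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set
\[
 K=\|\fsf\|+\|\usf_d\|.
\]
Unless stated otherwise, the constants hidden in $\lesssim$ and $\approx$ depend only on $\Omega$, $a$, $b$ and the constants that describe the family of meshes in section~\ref{sub:space}. In particular, they do not depend on $s\in(a,b)$.

Let $(\lambda_k,\phi_k)_{k\ge1}$ be the eigenpairs of the Dirichlet Laplacian, with $0<\lambda_1\le\lambda_2\le\cdots$ and $\{\phi_k\}$ an orthonormal basis of $L^2(\Omega)$. For $\nu\ge0$, the space $\HH^\nu(\Omega)$ consists of the $w\in L^2(\Omega)$ for which
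\[
 \|w\|_{\HH^\nu(\Omega)}^2=\sum_k\lambda_k^\nu(w,\phi_k)^2
\]
is finite. Fractional powers are defined spectrally. Thus, with $T=(-\Delta)^{-1}$, the state is
\begin{equation}
\label{eq:state}
 \usf(s)=T^s\fsf=\sum_k\lambda_k^{-s}(\fsf,\phi_k)\phi_k .
\end{equation}

\section{The identification problem}
\label{sec:ident}

We first bound the derivatives of the control to state map and then examine the convexity of $F$.

\begin{lemma}[smoothness of the state]
\label{lem:smooth}
The map $\usf:(a,b)\to L^2(\Omega)$ is smooth, and $\|\usf^{(m)}(s)\|\lesssim\|\fsf\|$ for $m=0,1,2,3$.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:state} termwise $m$ times replaces $\lambda_k^{-s}$ by $(-\log\lambda_k)^m\lambda_k^{-s}$. This factor is bounded uniformly in $k$ and $s$, since $\lambda_k\ge\lambda_1$ and $a>0$. Each differentiated series therefore converges in $L^2(\Omega)$, uniformly in $s$, and satisfies the bound.
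\end{proof}

Hence $F\in C^2(a,b)$. As $F$ tends to $+\infty$ at both endpoints, it has a minimizer, and every minimizer $\bar s$ is a zero of
\begin{equation}
\label{eq:Fprime}
 F'=(\usf-\usf_d,\usf')+\varphi' .
\end{equation}

\begin{lemma}[global convexity]
\label{lem:convex}
There is $C_0=C_0(\Omega,a,b)>0$ with the following property. If, for some $\xi>0$,
\begin{equation}
\label{eq:small}
 \varphi''\ge\xi \text{ on }(a,b) \qquad\text{and}\qquad C_0K^2\le\xi/2,
\end{equation}
then $F''\ge\xi/2$ on $(a,b)$. In particular, the minimizer is then unique.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:smooth}, $F''=\|\usf'\|^2+(\usf-\usf_d,\usf'')+\varphi''\ge\varphi''-C_0K^2$.
\end{proof}

\section{The numerical scheme and its error}
\label{sec:scheme}

\subsection{Discretization in $s$}

For $0<\sigma<(b-a)/2$ and $s\in(a+\sigma,b-\sigma)$ we set
\[
 \delta_\sigma w(s)=\frac{w(s+\sigma)-w(s-\sigma)}{2\sigma}.
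\]
Taylor's formula and Lemma~\ref{lem:smooth} give
\begin{equation}
\label{eq:taylor}
 \|\usf'(s)-\delta_\sigma\usf(s)\|\lesssim\sigma^2\|\fsf\| .
\end{equation}

\subsection{Space discretization}
\label{sub:space}

The method of \cite{NOS} is motivated by the Caffarelli--Silvestre extension \cite{CS,ST}, but we need only its definition. Let $M\ge2$ be an integer. Take a conforming, shape regular and quasiuniform mesh of $\Omega$, of size $h\approx M^{-1}$, whose cells are simplices or isoparametric cubes. Let $\mathbb U\subset H_0^1(\Omega)$ be the corresponding space of continuous $\mathbb P_1$ or $\mathbb Q_1$ elements. In the extended variable take the nodes
\[
 y_j=(j/M)^\gamma\,\Y,\qquad j=0,\dots,M.
\]
Let $\mathbb S$ be the space of continuous functions on $[0,\infty)$ that are affine on each $[y_j,y_{j+1}]$ and vanish on $[\Y,\infty)$. The product mesh $\T$ of $\Omega\times(0,\Y)$ has $N\approx M^{n+1}$ cells.

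\begin{assumption}[grading and truncation]
\label{ass:mesh}
For a fixed $\gamma_0$, the exponent $\gamma$, which may depend on $s$, and the height $\Y$ satisfy
\[
 \frac{3}{2s}<\gamma\le\gamma_0,\qquad 1\le\Y\lesssim\log M,\qquad e^{-\sqrt{\lambda_1}\Y}\lesssim M^{-2}.
\]
\end{assumption}

The grading is that of \cite[(4.12)]{AOS}. The height $\Y\approx\log N$ is chosen in \cite[Remark~5.5]{NOS} so that the truncation bound $e^{-\sqrt{\lambda_1}\Y/4}$ balances the discretization error, which is of order $M^{-1}$ up to a logarithm. Our last condition asks for less than this.

Put $\alpha=1-2s$ and $d_s=2^{1-2s}\Gamma(1-s)/\Gamma(s)$, so that $d_s\approx1$ on $(a,b)$. Let $V\in\mathbb U\otimes\mathbb S$ be the unique solution of
\begin{equation}
\label{eq:V}
 \int_0^\Y\!\!\int_\Omega y^\alpha\,\nabla V\cdot\nabla W\diff x\diff y=d_s\,(\fsf,W(\cdot,0))
 \qquad\forall W\in\mathbb U\otimes\mathbb S .
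\end{equation}
The discrete state is $U(s)=V(\cdot,0)$.

\subsubsection{Separation of variables}

Let $\{\Phi_i\}$ be an $L^2(\Omega)$-orthonormal basis of $\mathbb U$ such that $(\nabla\Phi_i,\nabla\Phi)=\mu_i(\Phi_i,\Phi)$ for all $\Phi\in\mathbb U$. The Rayleigh quotient shows that $\mu_i\ge\lambda_1$. For $\lambda>0$ let
\[
 B_\lambda(v,w)=\int_0^\infty y^\alpha(v'w'+\lambda vw)\diff y,
\]
and define $G_\lambda\in\mathbb S$ by
\begin{equation}
\label{eq:G}
 B_\lambda(G_\lambda,v)=d_s\,v(0)\qquad\forall v\in\mathbb S .
\end{equation}

\begin{lemma}[representation of the discrete state]
\label{lem:diag}
We have $U(s)=\sum_iG_{\mu_i}(0)\,(\fsf,\Phi_i)\,\Phi_i$.
\end{lemma}
\begin{proof}
Write $V=\sum_i\Phi_i(x)V_i(y)$ with $V_i\in\mathbb S$. Testing \eqref{eq:V} with $\Phi_i(x)v(y)$ gives $B_{\mu_i}(V_i,v)=d_s(\fsf,\Phi_i)v(0)$. Hence $V_i=(\fsf,\Phi_i)G_{\mu_i}$.
\end{proof}

\subsubsection{The extended variable}

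In view of \eqref{eq:state}, we must compare $G_\lambda(0)$ with $\lambda^{-s}$.

\begin{lemma}[scalar estimate]
\label{lem:scalar}
Under Assumption~\ref{ass:mesh}, for all $\lambda\ge\lambda_1$ and $s\in(a,b)$,
\[
 0\le\lambda^{-s}-G_\lambda(0)\lesssim M^{-2}\log^2M .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the error is a squared distance.} For $\nu\in(0,1)$ and $z\ge0$ consider the classical integral (compare \cite{ST})
\[
 \psi_\nu(z)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-t-z^2/(4t)}\,t^{\nu-1}\diff t .
\]
It is continuous in $z$, and
\[
 \psi_\nu(0)=1,\qquad 0<\psi_\nu(z)\le2e^{-z/\sqrt2},\qquad
 \psi_\nu'(z)=-d_\nu z^{2\nu-1}\psi_{1-\nu}(z)\quad(z>0).
\]
The inequality follows from $t/2+z^2/(4t)\ge z/\sqrt2$. For the derivative, differentiate under the integral and substitute $t\mapsto z^2/(4t)$.

From now on $z=\sqrt\lambda\,y$. Let $g(y)=\lambda^{-s}\psi_s(z)$. Since $d_sd_{1-s}=1$,
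\begin{equation}
\label{eq:ode}
 y^\alpha g'=-d_s\psi_{1-s}(z),\qquad (y^\alpha g')'=\lambda y^\alpha g .
\end{equation}
Integration by parts gives $B_\lambda(g,v)=d_sv(0)$ for $v\in\mathbb S+\R g$. By \eqref{eq:G}, the function $G_\lambda$ is therefore the $B_\lambda$-orthogonal projection of $g$ onto $\mathbb S$, and
\begin{equation}
\label{eq:distance}
 d_s\bigl(\lambda^{-s}-G_\lambda(0)\bigr)=B_\lambda(g,g-G_\lambda)
 =\min_{v\in\mathbb S}B_\lambda(g-v,g-v).
\end{equation}
This proves the lower bound. From \eqref{eq:ode} we also get $yg''=y^{2s-1}z^{2-2s}\psi_s(z)-\alpha g'$. As $2/3<1/\sqrt2$, it follows that
\begin{equation}
\label{eq:gbound}
 |g'(y)|+y|g''(y)|\lesssim y^{2s-1}e^{-2z/3}.
\end{equation}

\emph{Step 2: a comparison function.} The slopes of an element of $\mathbb S$ can be prescribed freely. Choose $v\in\mathbb S$ with
\[
 v'=0\ \text{ on }(0,y_1),\qquad v'=g'(y_{j+1})\ \text{ on }(y_j,y_{j+1}),\quad 1\le j<M .
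\]
Put $w=g-v$. Let $\theta=(y_1/y)^{1/\gamma}$ for $y<\Y$, and $\theta=1$ for $y>\Y$. We claim that, away from the nodes,
\begin{equation}
\label{eq:slope}
 |w'(y)|\lesssim\theta\,y^{2s-1}e^{-2z/3}.
\end{equation}
For $y<y_1$ and for $y>\Y$ this follows from \eqref{eq:gbound}, because there $w'=g'$ and $\theta\ge1$. If $y\in(y_j,y_{j+1})$ with $1\le j<M$, then $\theta\le1/j\le1$, so
\[
 y_{j+1}=y_1(j+1)^\gamma\le y_1(\theta^{-1}+1)^\gamma=y(1+\theta)^\gamma\le y+2^\gamma\theta y .
\]
Now $|w'(y)|\le\int_y^{y_{j+1}}|g''|$, and the bound $y^{2s-2}e^{-2z/3}$ for $|g''|$ decreases in $y$. This proves \eqref{eq:slope}.

\emph{Step 3: integration.} The function $w$ is bounded and decays exponentially, so integration by parts gives $(1-s)\int_0^\infty y^\alpha w^2=-\int_0^\infty y^{\alpha+1}ww'$. The Cauchy--Schwarz inequality turns this into Hardy's inequality
\[
 (1-s)^2\int_0^\infty y^\alpha w^2\diff y\le\int_0^\infty y^{\alpha+2}|w'|^2\diff y .
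\]
We combine it with \eqref{eq:slope} and with $(1+z^2)e^{-4z/3}\lesssim e^{-5z/4}\le e^{-5\sqrt{\lambda_1}y/4}$:
\begin{align*}
 B_\lambda(w,w)&\lesssim\int_0^\infty y^\alpha(1+z^2)|w'|^2\diff y
 \lesssim\int_0^\infty\theta^2y^{2s-1}e^{-5\sqrt{\lambda_1}y/4}\diff y\\
 &\le y_1^{2/\gamma}\int_0^\infty y^{2s-2/\gamma-1}e^{-\sqrt{\lambda_1}y}\diff y
 +e^{-\sqrt{\lambda_1}\Y}\int_0^\infty y^{2s-1}e^{-\sqrt{\lambda_1}y/4}\diff y .
\end{align*}
Since $\gamma>3/(2s)$, both $2s-2/\gamma$ and $2s$ lie in $[2a/3,2]$. The last two integrals are thus uniformly bounded. Finally, $y_1^{2/\gamma}=\Y^{2/\gamma}M^{-2}\lesssim M^{-2}\log^2M$ and $e^{-\sqrt{\lambda_1}\Y}\lesssim M^{-2}$. The upper bound now follows from \eqref{eq:distance}.
\end{proof}

\subsubsection{The variable in $\Omega$}

For $w\in L^2(\Omega)$, the Galerkin approximation of $Tw$ in $\mathbb U$ is $T_hw=\sum_i\mu_i^{-1}(w,\Phi_i)\Phi_i$. Both $T$ and $T_h$ are bounded, self-adjoint and nonnegative on $L^2(\Omega)$. The one result we quote is the $L^2$ error estimate for the Poisson problem on a convex polytope:
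\begin{equation}
\label{eq:poisson}
 \|(T-T_h)w\|\le\varepsilon\|w\|\quad\forall w\in L^2(\Omega),\qquad\text{with }\varepsilon=Ch^2.
\end{equation}
It follows from $H^2$ regularity \cite[Theorem~3.2.1.2]{Grisvard} and the Aubin--Nitsche argument \cite[Section~3.2]{Ciarlet}.

\begin{lemma}[fractional powers]
\label{lem:powers}
If $s\in(0,1)$ and $\fsf\in\HH^{1-s}(\Omega)$, then
\[
 \|(T^s-T_h^s)\fsf\|\le5\,\varepsilon^{(1+s)/2}\|\fsf\|_{\HH^{1-s}(\Omega)} .
\]
\end{lemma}
\begin{proof}
Assume that $\|\fsf\|_{\HH^{1-s}(\Omega)}=1$ and put $q=(1-s)/2$. For $t>0$ consider the contractions $R(t)=(1+tT)^{-1}$ and $R_h(t)=(1+tT_h)^{-1}$. From $1+t/\lambda_k\ge(t/\lambda_k)^q$, the identity $R_h-R=tR_h(T-T_h)R$, and \eqref{eq:poisson}, we obtain
\[
 \|R(t)\fsf\|\le t^{-q},\qquad \|(R_h(t)-R(t))\fsf\|\le\varepsilon t^{1-q}.
\]
In particular, $\|R_h(1/\varepsilon)\fsf\|\le2\varepsilon^q$. Since $\|R_h(t)\fsf\|$ is nonincreasing in $t$, we have $\|(R_h(t)-R(t))\fsf\|\le3\varepsilon^q$ for $t\ge1/\varepsilon$. Now apply Euler's integral
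\[
 x^s=\frac{\sin\pi s}{\pi}\int_0^\infty\Bigl(1-\frac1{1+tx}\Bigr)\frac{\diff t}{t^{1+s}},\qquad x\ge0,
\]
to $T$ and to $T_h$, and subtract. This gives
\begin{align*}
 \|(T^s-T_h^s)\fsf\|
 &\le\frac{\sin\pi s}{\pi}\Bigl(\int_0^{1/\varepsilon}\varepsilon t^{q-1}\diff t
 +\int_{1/\varepsilon}^\infty3\varepsilon^qt^{-1-s}\diff t\Bigr)\\
 &=\frac{\sin\pi s}{\pi}\Bigl(\frac2{1-s}+\frac3s\Bigr)\varepsilon^{(1+s)/2}.
\end{align*}
It remains to note that $\sin\pi s\le\pi\min\{s,1-s\}$.
\end{proof}

\begin{proposition}[error in the state]
\label{prop:state}
Let Assumption~\ref{ass:mesh} hold and $\fsf\in\HH^{1-a}(\Omega)$. For every $s\in(a,b)$,
\[
 \|U(s)\|\lesssim\|\fsf\|,\qquad
 \|\usf(s)-U(s)\|\lesssim\eta:=N^{-\frac{1+a}{n+1}}\|\fsf\|_{\HH^{1-a}(\Omega)} .
\]
\end{proposition}
\begin{proof}
We have $T_h^s\fsf=\sum_i\mu_i^{-s}(\fsf,\Phi_i)\Phi_i$. Lemmas~\ref{lem:diag} and~\ref{lem:scalar} and Bessel's inequality give
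\[
 \|T_h^s\fsf-U(s)\|\lesssim M^{-2}\log^2M\,\|\fsf\|\lesssim M^{-(1+a)}\|\fsf\| .
\]
Since $\|T_h^s\fsf\|\le\lambda_1^{-s}\|\fsf\|$, the first bound follows. By Lemma~\ref{lem:powers},
\[
 \|\usf(s)-T_h^s\fsf\|\lesssim M^{-(1+s)}\|\fsf\|_{\HH^{1-s}(\Omega)}\lesssim M^{-(1+a)}\|\fsf\|_{\HH^{1-a}(\Omega)} .
\]
Adding the two estimates and using $N\approx M^{n+1}$ gives the second bound.
\end{proof}

\subsection{The fully discrete scheme}

As in \cite{AOS}, a \emph{discrete solution} is a zero $s_{\sigma,\T}$ of
\[
 j_{\sigma,\T}(s)=\bigl(U(s)-\usf_d,\delta_\sigma U(s)\bigr)+\varphi'(s),\qquad s\in(a+\sigma,b-\sigma).
\]

\begin{theorem}[error estimate]
\label{thm:main}
Let Assumption~\ref{ass:mesh} hold, let $\fsf\in\HH^{1-a}(\Omega)$, and let $\bar s$ minimize $F$.
\begin{enumerate}
\item[(i)] Suppose that $F''\ge\vartheta>0$ on an open interval $I\subset(a,b)$ containing $\bar s$; such $I$ and $\vartheta$ exist whenever $F''(\bar s)>0$. Then every discrete solution in $I$ satisfies
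\begin{equation}
\label{eq:local}
 |\bar s-s_{\sigma,\T}|\lesssim\frac K\vartheta
 \Bigl(\sigma^{-1}N^{-\frac{1+a}{n+1}}\|\fsf\|_{\HH^{1-a}(\Omega)}+\sigma^2\|\fsf\|\Bigr).
\end{equation}
\item[(ii)] Suppose that $\varphi$ is strongly convex and the data are small, in the sense of \eqref{eq:small}. Then every discrete solution satisfies
\begin{equation}
\label{eq:global}
 |\bar s-s_{\sigma,\T}|\lesssim\sigma^{-1}N^{-\frac{1+a}{n+1}}\|\fsf\|_{\HH^{1-a}(\Omega)}+\sigma^2,
\end{equation}
and hence \eqref{eq:AOS}. Here the hidden constant also depends on $\xi$, but not on $\bar s$, $s_{\sigma,\T}$, $\sigma$, $N$, $\fsf$ or $\usf_d$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:Fprime}, on $(a+\sigma,b-\sigma)$ we have
\[
 F'-j_{\sigma,\T}=(\usf-U,\usf')+\bigl(U-\usf_d,\usf'-\delta_\sigma\usf\bigr)
 +\bigl(U-\usf_d,\delta_\sigma(\usf-U)\bigr).
\]
By Lemma~\ref{lem:smooth}, \eqref{eq:taylor} and Proposition~\ref{prop:state}, the three terms are bounded by constant multiples of $\eta\|\fsf\|$, $K\sigma^2\|\fsf\|$ and $K\eta/\sigma$. Since $\sigma<1$,
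\begin{equation}
\label{eq:consistency}
 |F'-j_{\sigma,\T}|\lesssim K\bigl(\eta/\sigma+\sigma^2\|\fsf\|\bigr)\qquad\text{on }(a+\sigma,b-\sigma).
\end{equation}
If $s_{\sigma,\T}\in I$, the mean value theorem and $F'(\bar s)=0=j_{\sigma,\T}(s_{\sigma,\T})$ give
\[
 \vartheta\,|\bar s-s_{\sigma,\T}|\le|F'(s_{\sigma,\T})|=|(F'-j_{\sigma,\T})(s_{\sigma,\T})| .
\]
Together with \eqref{eq:consistency}, this proves (i). Under \eqref{eq:small}, Lemma~\ref{lem:convex} allows $I=(a,b)$ and $\vartheta=\xi/2$, while $\|\fsf\|^2\le K^2\le\xi/(2C_0)$. This proves (ii).
\end{proof}

Balancing the two terms gives a rate in $N$ alone.

\begin{corollary}[rate of convergence]
In either case of Theorem~\ref{thm:main}, the choice $\sigma\approx N^{-\frac{1+a}{3(n+1)}}$ yields
\[
 |\bar s-s_{\sigma,\T}|\lesssim N^{-\frac{2(1+a)}{3(n+1)}},
\]
with a constant that also depends on the data and on $\vartheta$ or $\xi$. If $\sigma$ carries the additional factor $|\log N|^{2b/3}$, the bound holds with the additional factor $|\log N|^{4b/3}$, which is \cite[Corollary~4.10]{AOS}.
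\end{corollary}

\begin{remark}[existence of discrete solutions]
In the setting of Theorem~\ref{thm:main}, let $\gamma$ be constant or continuous in $s$. The matrix and right-hand side of \eqref{eq:V} in the nodal basis are then continuous in $s$, and hence so is $j_{\sigma,\T}$. Fix $s_l<\bar s<s_r$ in $I$, so that $F'(s_l)<0<F'(s_r)$. Once $\sigma$ and $\eta/\sigma$ are small, \eqref{eq:consistency} gives $j_{\sigma,\T}(s_l)<0<j_{\sigma,\T}(s_r)$. Bisection on $[s_l,s_r]$ then converges to a discrete solution in $I$.
\end{remark}

\begin{remark}[the nondegeneracy hypothesis]
Strong convexity of $\varphi$ alone does not imply \eqref{eq:AOS}. Take $\fsf=\phi_k$ with $\lambda_k\ne1$, and $\usf_d=c\phi_k$. For large $c$, the misfit $m(s)=\frac12(\lambda_k^{-s}-c)^2$ satisfies $m''\le-1$ on $[a,b]$. Let $\chi\in C^2(a,b)$ be nonnegative and convex, blow up at both endpoints, and vanish on an interval. Then $\varphi=\max_{[a,b]}m-m+\chi$ is admissible and strongly convex. However, every point of that interval minimizes $F$, and no discrete solution can approximate them all.
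\end{remark}

\end{document}
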